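# Tight lower bounds for randomized inexact Newton-type methods for monotone complementarity problems in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Logarithmic-quadratic proximal (LQP), interior-point and smoothing methods reduce a complementarity problem to a sequence of linear systems. This paper shows that, in high dimension, this reduction does not improve the worst-case order of convergence of projection methods. We consider linear complementarity problems with an $n\times n$ strongly monotone matrix $M$ of condition number $\kappa$, to be solved to relative error $\varepsilon$, where $\kappa/\varepsilon\le n^{1/300}$. In each round, a randomized method may request $n^{1/300}$ exact matrix–vector products or solutions of systems $(M+D)z=g$. Here $D$ is any monotone matrix, and the systems are solved to a fixed inverse-polynomial accuracy. The optimal number of rounds is $\Theta(\kappa\log(1/\varepsilon))$, and it is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ for symmetric $M$. In the same model we determine the complexity of monotone problems, and of one inexact LQP step under Yuan's criterion with fixed tolerances.

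**Keywords** Complementarity problems · Logarithmic-quadratic proximal · Inexact criterion · Newton-type methods · Lower bounds

## 1 Introduction

Given a monotone mapping $F$ on $\mathcal R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

We study the linear case $F(x)=Mx+q$. A matrix $D$ is called monotone if $x^TDx\ge0$ for all $x$. Let $\mathcal M_\kappa$ be the class of problems (1.1) with $x^TMx\ge\|x\|^2$ for all $x$ and $\|M\|\le\kappa$. Each has a unique solution $x^*$. The subclass $\mathcal S_\kappa$ with symmetric $M$ consists of strongly convex quadratic programs over $\mathcal R^n_+$.

The LQP method of Auslender, Teboulle and Ben-Tiba [1] replaces (1.1) by smooth equations. Given $x^k>0$, $c_k>0$ and $\mu\in(0,1)$, it looks for $\tilde x^k>0$ with a small residual

$$\xi^k=c_kF(\tilde x^k)+\tilde x^k-(1-\mu)x^k-\mu X_k^2(\tilde x^k)^{-1}, \tag{1.2}$$

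where $X_k=\operatorname{diag}(x^k)$. Summable residuals were required in [1], and relative errors were admitted in [3]. Yuan [19] proved convergence of two hybrid methods under the criterion

$$|(\xi^k)^T(x^k-\tilde x^k)|\le\eta\|x^k-\tilde x^k\|^2,\qquad \|\xi^k\|\le r(1+\mu)\|x^k-\tilde x^k\|, \tag{1.3}$$

where $\eta\in(0,1)$ and $r>\eta$ may be arbitrarily large.

These criteria aim to reduce the work spent on (1.2). A Newton step for (1.2) is a linear system of the form

$$(M+D)z=g,\qquad D\ \text{monotone}. \tag{1.4}$$

Interior-point, smoothing and splitting methods solve systems of the same form. Projection methods solve none, and reach relative error $\varepsilon$ on $\mathcal M_\kappa$ in $O(\kappa\log(1/\varepsilon))$ steps, whatever the dimension. Interior-point bounds depend only logarithmically on the conditioning, but polynomially on the dimension [7,10]. The question is whether any use of (1.4) gives a better dimension-free bound than projection methods.

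We use the following model. A *method* knows $n$, $q$ and the problem class. It may use random coins and unlimited computation. In each *round* it submits, simultaneously, at most $n^{1/300}$ requests of two kinds:

- a product $Mg$ or $M^Tg$, which is returned exactly;
- a system (1.4), with $M$ or $M^T$, for which some $\hat z$ with $\|\hat z-z\|\le n^{-a}\|z\|$ is returned.

The integer $a\ge1$ is the *accuracy exponent*. The matrix $D$ need not be diagonal, symmetric or bounded. A rule that answers requests within these tolerances is an *admissible oracle*, and a method must work with every admissible oracle.

This paper answers the question negatively. For large $n$, $\kappa\ge24$, $\varepsilon\le1/16$ and $\kappa/\varepsilon\le n^{1/300}$, every method needs more than

$$\frac{\kappa\ln(1/\varepsilon)}{120a}\ \text{ rounds on }\mathcal M_\kappa,\qquad \frac{\sqrt\kappa\ln(1/\varepsilon)}{120a}\ \text{ rounds on }\mathcal S_\kappa$$

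to find $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. For fixed $a$, projection methods attain both orders with one product per round. It follows that a single step satisfying (1.3) can cost order $c_k\|M\|/r$ rounds.

Bounds of these orders are classical when only products are allowed [12,13], and sharp bounds for general linear systems have recently been obtained in [5,15]. Those hard problems are linear equations, so one solve settles them. Kornowski and Shamir [8] treat constrained problems, for deterministic methods that use products. The lower bounds in [6,17] allow linear solves but concern particular families of interior-point methods. We know of no published lower bound that matches the projection rates for randomized methods with access to (1.4).

Several ideas below are borrowed. Revealing a hidden chain one link per round goes back to Nemirovski [11], and its geometric profile is that of Nesterov's worst-case quadratic [13]. Truncated likelihood ratios were used for query lower bounds in [16]. Layered piecewise linear maps were written as monotone problems in [18]. The new ingredient is a chain of sparse vectors in which each link is obtained from the *absolute value* of the preceding one. A linear system that is chosen before the signs of a link are known cannot cross that link.

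Section 2 constructs the hard problems. Section 3 gives a process that answers requests while hiding most of the chain, and Sect. 4 proves that its answers are accurate. The complexity bounds are derived in Sect. 5, and Sect. 6 concludes.

## 2 The hard problems

Throughout, $n$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants. The vector of ones is $\mathbf 1$. The operations $|v|$, $v_+$, $v_-$ and $\min$ act componentwise, with $v=v_+-v_-$. The orthogonal projection onto a subspace $\mathcal X$ is $\Pi_{\mathcal X}$. Put

$$Q=\lfloor n^{1/203}\rfloor,\quad t=Q^2,\quad d=Q^{200},\quad \sigma=Q^{-3},\quad m=Q^6,\quad h=Q^{10},$$

and assume $24\le\kappa\le Q$.

One coordinate of a uniform unit vector $\omega\in\mathcal R^k$, $k\ge3$, has density

$$\phi_k(\tau)=b_k(1-\tau^2)^{(k-3)/2},\qquad |\tau|<1,$$

where $b_k$ increases with $k$ and $b_k\le\sqrt k$. We also use the standard bound

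$$\Pr\{|v^T\omega|>h/\sqrt d\}\le2e^{-h^2/4}\qquad(\|v\|\le1,\ k\ge d/2). \tag{2.1}$$

The problems are generated as follows.

**Step 1 States.** Let $\zeta\in\{0,\pm1\}^d$ have independent coordinates, equal to each of $\pm1$ with probability $\sigma^2/2$. Set

$$U=\frac\zeta\sigma,\qquad V=\frac{|\zeta|-\sigma^2\mathbf 1}{\sigma\sqrt{1-\sigma^2}},\qquad u=\frac U{\|U\|},\qquad p=\frac V{\|V\|}.$$

The coordinate pairs of $(U,V)$ are independent, with mean zero and identity covariance, and their entries are bounded by $Q^3$. Call $\zeta$ *regular* if $\|U\|^2$ and $\|V\|^2$ both lie within $d^{3/4}$ of $d$. By Chebyshev's inequality this has probability at least $1/2$.

Draw independent *states* $\zeta_0,\dots,\zeta_t$ from this law conditioned on regularity. Let $u_l,p_l$ be the corresponding unit vectors.

**Step 2 Layers.** Given the states, draw independent orthogonal $d\times d$ matrices $B_1,\dots,B_t$, called *layers*. The density of $B_l$ with respect to Haar measure is $\ell(u_l^TB_lp_{l-1})$, where

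$$\ell(\tau)=\frac1{\sigma^2\phi_d(\tau)}\quad\text{for }1-2\sigma^2\le\tau\le1-\sigma^2,\qquad \ell(\tau)=0\quad\text{otherwise}.$$

**Step 3 The mapping.** For $v=(v_0,\dots,v_t)$ with blocks in $\mathcal R^d$, let

$$Bv=(0,B_1v_0,\dots,B_tv_{t-1}),\qquad b=(u_0,0,\dots,0),\qquad N=\begin{pmatrix}B&B\\-B&-B\end{pmatrix}.$$

Pad $N$ and $(b,-b)$ with zeros to dimension $n$. With $\gamma=\kappa/3$ and $\rho=1-3/\kappa$, define

$$F(x)=\gamma\big[x-\rho Nx-(b,-b)\big],\qquad \theta=\rho, \tag{2.2}$$

or, in the symmetric case,

$$F(x)=\gamma\Big[x-\frac\rho2(N+N^T)x-\frac\rho{2\theta}(b,-b)\Big],\qquad \theta=\frac{1-\sqrt{1-\rho^2}}\rho. \tag{2.3}$$

**Remark 2.1** Write $x=(x',x'')$ for the unpadded part of $x$. Whenever $\|B\|\le1$, we have $\|N\|\le2$ and
$$|x^TNx|=|(x'-x'')^TB(x'+x'')|\le\|x\|^2.$$
Hence (2.2) belongs to $\mathcal M_\kappa$ and (2.3) to $\mathcal S_\kappa$. This remains true if the layers are replaced by any matrices of norm at most one. The vector $q$ depends on no random object except $\zeta_0$.

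The first lemma locates the solution.

**Lemma 2.1** *Let $v^\circ=(\theta^lu_l)_{l=0}^t$ and $x^\circ=(v^\circ_+,v^\circ_-)$. For both (2.2) and (2.3),*

$$\|x^\circ-x^*\|\le CQ^{-2}\|x^\circ\|. \tag{2.4}$$

*Proof* Since $|U|=\sigma\mathbf 1+\sqrt{1-\sigma^2}\,V$, regularity gives $\||u_l|-p_l\|\le2\sigma$. Step 2 gives $\|B_lp_{l-1}-u_l\|\le2\sigma$. Therefore

$$\big\|B_l|u_{l-1}|-u_l\big\|=\big\|B_l^Tu_l-|u_{l-1}|\big\|\le4\sigma.$$

In the case (2.2), it follows that block $l$ of $F(x^\circ)/\gamma$ is within $C\sigma\theta^l$ of $\theta^l((u_l)_-,(u_l)_+)$.

In the case (2.3), we have $\rho(\theta+\theta^{-1})=2$, and so

$$(u_+,u_-)-\frac\rho{2\theta}(u,-u)-\frac{\rho\theta}2(|u|,|u|)=\frac\rho2(\theta^{-1}-\theta)(u_-,u_+).$$

The same approximation thus holds with the positive factor $\rho(\theta^{-1}-\theta)/2$, apart from an additional error of at most $\theta^{t+1}$ in the last block.

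In both cases $1/2\le\theta\le\rho$ and $\theta^t\le e^{-3Q}$. So $F(x^\circ)/\gamma$ is within $C\sigma\|x^\circ\|$ of a nonnegative vector complementary to $x^\circ$.

For an $\alpha$-strongly monotone, $L$-Lipschitz mapping $G$ with solution $x^*$, the error bound of [14] states that

$$\|x-x^*\|\le\frac{1+L}\alpha\|\min\{x,G(x)\}\|. \tag{2.5}$$

Apply it to $G=F/\gamma$, with $\alpha=3/\kappa$ and $L=3$. □

## 3 The derived probing process

Fix a method that uses $R\le Q$ rounds with at most $Q$ requests each. We answer its requests while looking at the layers as little as possible.

For each layer $l$ we keep subspaces $\mathcal X_l$ and $\mathcal Y_l=B_l\mathcal X_l$, initially zero. A *probe* adds a unit vector $x\perp\mathcal X_l$ to $\mathcal X_l$, and adds $y=B_lx$ to $\mathcal Y_l$. In a *forward* probe, $x$ is chosen and $y$ is the answer. In a *backward* probe, $y$ is chosen and $x$ is the answer. The list of probes made so far is the *record*.

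Any product with $B_l$ or $B_l^T$ needs at most one probe, applied to the normalized component of the argument outside the known subspace. Once a state or layer has been *opened*, it may be used freely.

Initially only $\zeta_0$ is open. Round $j=1,\dots,R$ consists of the following steps.

**Step 1 Products.** Make the probes in layers $j+1,\dots,t$ that the requested products require.

**Step 2 Opening.** Open $\zeta_j$ and $B_j$. Complete the products exactly.

**Step 3 Systems.** Let $\bar M$ be obtained from $M$ on replacing $B_{j+1}$ by $B_{j+1}(I-p_jp_j^T)$. For each requested system, start from $z_0=0$ and return the result of $Q^3$ iterations

$$z_{s+1}=(I+\beta D)^{-1}\big(z_s-\beta(\bar Mz_s-g)\big),\qquad\beta=\kappa^{-2}. \tag{3.1}$$

Use $\bar M^T$ for a transposed system. Products with unopened layers are computed by probes, with one modification. To apply $B_{j+1}$ to $\bar x=(I-p_jp_j^T)x$, probe only the component of $\bar x$ orthogonal to $\mathcal X_{j+1}+\mathcal Rp_j$. Discard its component along $\Pi_{\mathcal X_{j+1}^\perp}p_j$.

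After round $R$ the method outputs $\hat x$. Put $\hat v=\hat x'-\hat x''$. For each $l>R$, make a last backward probe, if needed, so that $\hat v_l\in\mathcal Y_l$. Each layer receives at most $m$ probes in all.

In a probe $(x,y)$ of layer $l$, we say that $x$ *belongs to* state $l-1$ and $y$ to state $l$. Their *scores* are $\sqrt d\,|x^Tp_{l-1}|$ and $\sqrt d\,|y^Tu_l|$. The probe is *good* if

- the chosen vector has score at most $h$, and
- the answer has score at most $3h$ and maximum norm at most $7h/\sqrt d$.

**Remark 3.1** Every chosen vector either belongs to an unopened state or has score zero. The second case covers the forward probes of layer $j+1$ in Step 3. While state $i$ is unopened, so are $B_i$ and $B_{i+1}$.

**Remark 3.2** A Haar matrix accessed only by adaptive probes is, given the record, uniform among the orthogonal matrices consistent with it. This follows by induction from rotation invariance. Hence, given all states, the coins, the opened layers and the record, the unopened layers are independent. Each has density proportional to $\ell(u_l^TB_lp_{l-1})$ with respect to this uniform law.

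Let $\hat p_l$ and $\hat u_l$ be the normalized projections of $p_{l-1}$ onto $\mathcal X_l^\perp$ and of $u_l$ onto $\mathcal Y_l^\perp$. As long as all probes are good,

$$\|\Pi_{\mathcal X_l}p_{l-1}\|,\quad\|\Pi_{\mathcal Y_l}u_l\|,\quad\|\hat p_l-p_{l-1}\|,\quad\|\hat u_l-u_l\|\ \le\ Q^{-86}. \tag{3.2}$$

We need three lemmas. The first bounds the likelihood ratio of a record. The exact coefficient in its exponent will be essential.

**Lemma 3.1** *Let $(x_s,y_s)_{s\le k}$, $k\le m$, be the record of layer $l$, with all scores at most $3h$. Put $\alpha_s=x_s^Tp_{l-1}$ and $\beta_s=y_s^Tu_l$. If $B_l$ is uniform among the matrices consistent with this record, then*

$$\mathbb E\,\ell(u_l^TB_lp_{l-1})\le2\sigma^{-m}\exp\Big(\frac d2\sum_s\min\{\alpha_s^2,\beta_s^2\}\Big). \tag{3.3}$$

*Proof* We have $u_l^TB_lp_{l-1}=\alpha^T\beta+Sw$, where $S^2=(1-\|\alpha\|^2)(1-\|\beta\|^2)$ and $w$ has density $\phi_{d-k}$. The left side of (3.3) is therefore the average, over $\tau\in[1-2\sigma^2,1-\sigma^2]$, of

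$$\frac{\phi_{d-k}(w_\tau)}{S\,\phi_d(\tau)},\qquad w_\tau=\frac{\tau-\alpha^T\beta}S. \tag{3.4}$$

Put $\nu=9mh^2/d$, so that $\|\alpha\|^2,\|\beta\|^2\le\nu$. Since $\alpha_s^2+\beta_s^2-2\tau\alpha_s\beta_s\ge(1-\tau^2)\max\{\alpha_s^2,\beta_s^2\}$, expansion gives

$$S^2(1-w_\tau^2)\le(1-\tau^2)\Big(1-\sum_s\max\{\alpha_s^2,\beta_s^2\}\Big)+\nu^2.$$

Also $1-\tau^2\ge\sigma^2$ and $S^{-2}\le\exp(\|\alpha\|^2+\|\beta\|^2+2\nu^2)$. Hence

$$1-w_\tau^2\le(1-\tau^2)\exp\Big(\sum_s\min\{\alpha_s^2,\beta_s^2\}+\frac{3\nu^2}{\sigma^2}\Big).$$

Substitute this in (3.4). The assertion follows because $b_{d-k}\le b_d$ and $(1-\tau^2)^{-k/2}\le\sigma^{-m}$, while $S\to1$ and $d\nu^2/\sigma^2\to0$ as $Q\to\infty$. □

Number the probes in the order in which they are made.

**Lemma 3.2** *For each $s$, the following event has probability at most $e^{-Q}$: the first $s-1$ probes are good, the $s$th chosen vector has score at most $h$, and the $s$th probe is not good.*

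*Proof* We treat a forward probe $y=B_lx$; the backward case follows by transposition. Condition as in Remark 3.2. Write $x=c\hat p_l+x_0$ with $x_0\perp\mathcal X_l+\mathcal Rp_{l-1}$. By (3.2), $|c|\le2h/\sqrt d$.

The law of $B_l$ is invariant under right multiplication by orthogonal maps that fix $\mathcal X_l+\mathcal Rp_{l-1}$ pointwise. So the component of $B_l^Tu_l$ outside this space is spherically symmetric. By (2.1), $|x_0^TB_l^Tu_l|\le h/\sqrt d$ except with probability $2e^{-h^2/4}$. In that case $y$ has score at most $3h$.

By left invariance, $y=c'\hat u_l+y_0$, where $y_0$ is spherically symmetric in $(\mathcal Y_l+\mathcal Ru_l)^\perp$. The score bound gives $|c'|\le6h/\sqrt d$. By (2.1), $\|y_0\|_\infty\le h/\sqrt d$ except with probability $2de^{-h^2/4}$. □

The next lemma shows that earlier answers do not help in choosing a vector of large score.

**Lemma 3.3** *For each $s$ and $i$, the following event has probability at most $e^{-Q}$: the first $s-1$ probes are good, and the $s$th chosen vector belongs to the unopened state $i$ and has score greater than $h$.*

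*Proof* Condition on the coins, on all states except $\zeta_i$, and on all layers except $B_i$ and $B_{i+1}$. If $i=t$, omit $B_{i+1}$ throughout.

Let $\mathbb E_0$ refer to the law under which $\zeta_i$ has its original distribution and these two layers are independent Haar matrices, independent of $\zeta_i$. Under this law, by Remark 3.1, their record and the new chosen vector are independent of $\zeta_i$.

Call an answer in these two layers *inner* if it belongs to state $i$, and *outer* otherwise. Let $W_{\rm in}$ and $W_{\rm out}$ be the products of $\exp(\text{score}^2/2)$ over the inner and outer answers. By Lemma 3.1, the required probability is at most

$$4\sigma^{-2m}\,\mathbb E_0[W_{\rm out}W_{\rm in}1_{\mathcal E}]. \tag{3.5}$$

Here $\mathcal E$ is the event of the lemma, with goodness required only in these two layers.

*Outer answers.* Under $\mathbb E_0$, each answer is uniform on the unit sphere of a space of dimension at least $d-m$. While the earlier scores on its side are at most $3h$, an outer answer has score $c\sqrt d\,|\tau|$. Here $c\in[1/2,1]$ is determined by the past, and $\tau$ is one coordinate on that sphere. The conditional expectation of $\exp(\text{score}^2/2)1_{\{\text{score}\le3h\}}$ is thus at most

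$$\sqrt d\int_{|\tau|\le6h/\sqrt d}e^{(m+3)\tau^2/2}\,d\tau\le13h.$$

By successive conditioning, the expectation of $W_{\rm out}$, on the event that all scores belonging to states $i\pm1$ in these layers are at most $3h$, is at most $(13h)^{2m}$.

*Inner answers.* Fix a record whose inner answers have maximum norm at most $7h/\sqrt d$. Let $Z=(U,V)\in\mathcal R^{2d}$ correspond to $\zeta_i$. Identify $y\in\mathcal Y_i$ with $(y,0)$ and $x\in\mathcal X_{i+1}$ with $(0,x)$. The inner answers then form an orthonormal basis of a space $\mathcal A$ of dimension at most $2m$. The new chosen vector becomes a unit vector $w\perp\mathcal A$.

On $\mathcal E$, regularity gives

$$\|\Pi_{\mathcal A}Z\|\le Q^{14},\qquad W_{\rm in}\le2e^{\|\Pi_{\mathcal A}Z\|^2/2},\qquad|w^TZ|\ge h/2.$$

Take a $1$-net $\Lambda$ in the ball of radius $Q^{14}$ of $\mathcal A$, with $|\Lambda|\le(3Q^{14})^{2m}$. A net point $\lambda$ nearest to $\Pi_{\mathcal A}Z$ satisfies $\|\Pi_{\mathcal A}Z\|^2\le2\lambda^TZ-\|\lambda\|^2+1$. Therefore

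$$W_{\rm in}1_{\mathcal E}\le4e^{-\sigma h/2}\sum_{\lambda\in\Lambda}\sum_\pm\exp\big((\lambda\pm\sigma w)^TZ-\|\lambda\|^2/2\big). \tag{3.6}$$

At the cost of a factor two, we take the expectation of the right side under the unconditioned product law of $\zeta_i$.

For one coordinate pair, the logarithm of the moment generating function at $v\in\mathcal R^2$ is at most $\|v\|^2/2+CQ^9\|v\|^3$. Indeed, the pair has mean zero and identity covariance. The third derivative along a unit direction is a third central moment, under a tilted law, of a variable bounded by $2Q^3$.

Each $\lambda\in\Lambda$ satisfies $\|\lambda\|_\infty\le Q^{14}\sqrt{2m}\cdot7h/\sqrt d\le Q^{-72}$. Summing over the coordinates and using $w\perp\lambda$, we obtain

$$\ln\mathbb E\,e^{(\lambda\pm\sigma w)^TZ}\le\frac{\|\lambda\|^2+\sigma^2}2+CQ^9\big(\|\lambda\|_\infty\|\lambda\|^2+\sigma^3\big)\le\frac{\|\lambda\|^2}2+C.$$

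The term $\|\lambda\|^2/2$ cancels in (3.6). Consequently (3.5) is at most

$$C\sigma^{-2m}(13h)^{2m}(3Q^{14})^{2m}e^{-\sigma h/2}\le\exp(CQ^6\ln Q-Q^7/2)\le e^{-Q}.\qquad\square$$

**Theorem 3.1** *With probability at least $1-1/Q$, all probes are good and*

$$\|\hat x-x^\circ\|\ge0.6\,\theta^{R+1}\|x^\circ\|. \tag{3.7}$$

*Proof* There are at most $tm$ probes. Apply Remark 3.1 and Lemmas 3.2 and 3.3 to the first one that is not good. A union bound gives the stated probability.

If all probes are good, then $\hat v_l\in\mathcal Y_l$ and (3.2) give $\|\hat v_l-\theta^lu_l\|\ge0.9\,\theta^l$ for $l>R$. Since $\|x^\circ\|^2=\sum_{l=0}^t\theta^{2l}$ and $\theta^{t-R}\le e^{-Q}$,

$$\|\hat x-x^\circ\|^2\ge\tfrac12\|\hat v-v^\circ\|^2\ge0.405\sum_{l=R+1}^t\theta^{2l}\ge0.4\,\theta^{2R+2}\|x^\circ\|^2.\qquad\square$$

## 4 Accuracy of the probing process

The matrix $\bar M$ cuts the chain, and $\|\bar M-M\|$ is not small. Nevertheless, the cut has almost no effect on a system that was chosen before $\zeta_j$ was opened.

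**Lemma 4.1** *For a system requested in round $j$, let $z=(M+D)^{-1}g$ and $\bar z=(\bar M+D)^{-1}g$. The probability that all probes before round $j$ are good and*

$$\|\bar z-z\|>Q^{-70}\|z\|$$

*is at most $e^{-Q}$. The same holds for transposed systems.*

*Proof* All subspaces and the vectors $\hat p_l,\hat u_l$ refer to the beginning of round $j$. We work on the event that the earlier probes are good.

*Decoupling the layers.* For $l\ge j$, put $y_l=B_l\hat p_l$ and draw an independent uniform unit vector $\omega_l\in\mathcal Y_l^\perp$. Define

$$e_l=\frac{y_l-\omega_l}{\|y_l-\omega_l\|},\qquad B_l^0=(I-2e_le_l^T)B_l.$$

Condition as in Remark 3.2. The density of $B_l$ depends only on $y_l$. So, given $y_l$ and $\omega_l$, the matrix $B_l^0$ is uniform among those that are consistent with the record and map $\hat p_l$ to $\omega_l$. It follows that $B_l^0$ is uniform among all consistent matrices and independent of $y_l$. Its conditional law does not depend on the states.

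By (2.1), all $\|y_l-\omega_l\|\ge1$ except with probability $2te^{-h^2/4}$. Since $\omega_l=B_l^0\hat p_l$, we then have, for all $x$,

$$\begin{aligned}\|(B_l-B_l^0)x\|&\le2|y_l^TB_l^0x|+2|\hat p_l^Tx|,\\ \|(B_l-B_l^0)^Tx\|&\le2|y_l^Tx|+2|\hat p_l^T(B_l^0)^Tx|.\end{aligned} \tag{4.1}$$

*Small inner products.* Let $\mathcal G$ consist of the coins, the opened states and layers, the record, and $B_j^0,\dots,B_t^0$. It determines $D$, $g$ and $\omega_j$.

Let $v\in\mathcal R^d$ and $K\in\mathcal R^{d\times d}$ be determined by $\mathcal G$ and have norm at most one. We claim that, except with probability $e^{-2Q}$,

$$|w^Tv|\le Q^{-80},\qquad|w^TKy_j|\le Q^{-80}\qquad\text{for all }w\in\{y_l,\hat p_l:l>j\}. \tag{4.2}$$

First replace $y_j$ by $u_j$, and let $w$ range over $u_l,p_{l-1}$ with $l>j$. Suppose for the moment that $\zeta_j,\dots,\zeta_t$ have the unconditioned product law and are independent of $\mathcal G$. By Hoeffding's inequality, the probability that the states are regular and one of these inner products exceeds $2Q^{18}/\sqrt d$ is at most $Ct\exp(-Q^{30}/2)$.

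The only inner product involving the same state twice is $p_j^TKu_j$. For this one, condition on $|\zeta_j|$. This fixes $p_j$, while the signs of the nonzero entries of $u_j$ remain independent and uniform, so Hoeffding's inequality still applies.

Now return to the true law. By Lemma 3.1 and the conditional law of the $B_l^0$, on the good event it has density at most

$$\big(4\sigma^{-m}e^{9mh^2/2}\big)^t\le\exp(CQ^{28})$$

with respect to a law of the kind just considered. The factor four includes the conditioning on regularity. The exceptional probability is therefore at most $\exp(-Q^{29})$.

Finally, $y_l=c_l\hat u_l+y_l'$, where $|c_l|\le1$, $\|y_l'\|\le1$, and $y_l'$ is spherically symmetric in $(\mathcal Y_l+\mathcal Ru_l)^\perp$. Given $\mathcal G$ and the states, the $y_l$ are independent. So (2.1) bounds every term containing some $y_l'$. Together with (3.2), this proves (4.2).

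*Comparing the systems.* Let $M^0$ be obtained from $M$ by using $B_l^0$ for $l\ge j$. Let $M^1$ be obtained by using $B_l^0$ for $l>j$ only. Put $z^i=(M^i+D)^{-1}g$. By Remark 2.1, all the inverses that occur have norm at most one. Moreover,

$$z^1=z^0-(M^0+D)^{-1}(M^1-M^0)z^1.$$

The matrix $M^0$ and the vector $z^0$ are determined by $\mathcal G$, and $\|z^0\|\le C\kappa\|z^1\|$. Also $B_j-B_j^0=-2e_je_j^TB_j^0$, where $e_j$ is a combination of $y_j$ and $\omega_j$ with coefficients of modulus at most one.

Hence $z^1$ is a linear combination of at most five vectors of the form $v$ or $Ky_j$. Here $v$ and $K$ are determined by $\mathcal G$ and have norm at most one, and the coefficients are bounded by $C\kappa\|z^1\|$.

Apply (4.2) to the blocks of these vectors and to their images under the appropriate $B_l^0$ and $(B_l^0)^T$. This takes $O(t)$ applications. By (4.1),

$$\|(M-M^1)z^1\|\le C\kappa^2\sqrt t\,Q^{-80}\|z^1\|\le Q^{-76}\|z^1\|.$$

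The difference $\bar M-M$ comes from $B_{j+1}p_jp_j^T$ and its transpose. By (3.2), $p_j$ and $B_{j+1}p_j$ are within $Q^{-86}$ of $\hat p_{j+1}$ and $y_{j+1}$, respectively. So (4.2) also gives $\|(\bar M-M)z^1\|\le Q^{-76}\|z^1\|$.

Since $z-z^1=-(M+D)^{-1}(M-M^1)z^1$, and similarly for $\bar z$, both $z$ and $\bar z$ lie within $2Q^{-76}\|z^1\|$ of $z^1$. This proves the assertion. The argument is the same for $M^T$. □

**Theorem 4.1** *With probability at least $1-2/Q$, (3.7) holds and every system is answered with relative error at most $Q^{-50}$.*

*Proof* Suppose that all probes are good. The component discarded in Step 3 has norm at most $Q^{-86}\|\bar x\|$, by (3.2) and $\bar x\perp p_j$. Thus $\bar Mz_s$ is computed with error at most $Q^{-84}\|z_s\|$.

We have $\|I-\beta\bar M\|\le\sqrt{1-\beta}\le1-\beta/2$ and $\|(I+\beta D)^{-1}\|\le1$. Therefore the computed iterates of (3.1) satisfy

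$$\|z_{s+1}-\bar z\|\le(1-\beta/4)\|z_s-\bar z\|+\beta Q^{-84}\|\bar z\|.$$

After $Q^3$ iterations the error is at most $(e^{-Q/4}+4Q^{-84})\|\bar z\|$. Combine this with Theorem 3.1, and apply Lemma 4.1 to each of the at most $Q^2$ systems. □

## 5 Complexity

We can now prove the main result.

**Theorem 5.1** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge24$, $0<\varepsilon\le1/16$ and $\kappa/\varepsilon\le n^{1/300}$. Consider a randomized method in the model of Sect. 1, with accuracy exponent $a$, that uses*

$$T\le\frac{\kappa\ln(1/\varepsilon)}{120a} \tag{5.1}$$

*rounds. Then there are a problem in $\mathcal M_\kappa$ and an admissible oracle for which its output satisfies*

$$\|\hat x-x^*\|>\varepsilon\|x^*\|$$

*with probability at least $9/10$. The same holds on $\mathcal S_\kappa$ with $\sqrt\kappa$ in place of $\kappa$ in (5.1).*

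*Proof* Suppose that $\hat z$ approximates the solution $z$ of (1.4). One exact product gives the residual $g-(M+D)\hat z$. Solving for $z-\hat z$ to relative error $Q^{-50}$ then reduces the error by that factor.

Since $Q^{-250a}\le n^{-a}$, each round of the method can be served by $10a$ rounds of accuracy $Q^{-50}$. Apply the probing process to the resulting method. It has $R=10aT\le\kappa/\varepsilon\le Q$ rounds.

For (2.2) we have $\theta\ge e^{-6/\kappa}$. For (2.3) we have $\theta\ge1-\sqrt{6/\kappa}\ge e^{-5/\sqrt\kappa}$. In either case the bound on $T$ gives $\theta^R\ge\sqrt\varepsilon\ge4\varepsilon$, and hence $\theta^{R+1}\ge2\varepsilon$.

On the event of Theorem 4.1, all answers given to the original method are admissible. Also, by (2.4), (3.7) and $\varepsilon\ge1/Q$,

$$\|\hat x-x^*\|\ge(1.2\,\varepsilon-CQ^{-2})\|x^\circ\|>\varepsilon\|x^*\|.$$

Define the oracle to return the answer of the process when that answer is admissible, and the exact solution otherwise. This oracle is always admissible, and it agrees with the process on the above event. The event has probability at least $9/10$ over the problem and the coins. By averaging, the states and layers can be fixed so that it has at least this probability over the coins alone. □

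Projection methods supply the matching upper bounds.

**Theorem 5.2** *Fix $a$, and let $n,\kappa,\varepsilon$ be as in Theorem 5.1. The optimal number of rounds for achieving $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ with probability at least $1/2$ is*

$$\Theta(\kappa\log(1/\varepsilon))\ \text{ on }\mathcal M_\kappa,\qquad\Theta(\sqrt\kappa\log(1/\varepsilon))\ \text{ on }\mathcal S_\kappa.$$

*Both orders are attained deterministically, with one product per round and no linear systems.*

*Proof* Only the upper bounds remain. Start from $x^0=0$. For the extragradient method [9] with step $1/(2\kappa)$ and predictor $\bar x^s$, the standard inequality reads

$$\|x^{s+1}-x^*\|^2\le\|x^s-x^*\|^2-\tfrac34\|x^s-\bar x^s\|^2-\kappa^{-1}F(\bar x^s)^T(\bar x^s-x^*).$$

The last inner product is at least $\|\bar x^s-x^*\|^2$. So the right side is at most $(1-1/(2\kappa))\|x^s-x^*\|^2$.

On $\mathcal S_\kappa$, the accelerated projected gradient method [2] has objective error at most $2\kappa\|x^0-x^*\|^2/(s+1)^2$ after $s$ steps. By strong convexity, $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $x^*$. Restarting gives the bound. □

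The upper bounds in the two corollaries use the following result of [4]. Let $G$ be monotone and $L$-Lipschitz, let $A$ be maximal monotone, and let $x^\sharp$ be a zero of $G+A$. Then $O(s)$ evaluations of $G$ and of resolvents of $A$, starting from $x^0$, produce a point $x$ with

$$\operatorname{dist}(0,G(x)+A(x))\le CL\|x^0-x^\sharp\|/s. \tag{5.2}$$

**Corollary 5.1** *Fix $a$, and let $n\ge n_0$ and $n^{-1/300}\le\varepsilon\le1/768$. Consider solvable problems with $M$ monotone and $\|M\|\le1$, and let $x^*$ be the solution of least norm. The optimal number of rounds for finding, with probability at least $1/2$, a point with $\|\min\{x,F(x)\}\|\le\varepsilon\|x^*\|$ is $\Theta(1/\varepsilon)$.*

*Proof* For the upper bound, apply (5.2) with $A$ the normal cone of $\mathcal R^n_+$. For the lower bound, take $\kappa=1/(32\varepsilon)$ and apply the method to $F/\kappa$, with $F$ from $\mathcal M_\kappa$. By (2.5), its output has relative error at most $1/16$, so Theorem 5.1 applies. □

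We finally return to the inexact criterion.

**Corollary 5.2** *Let $n\ge n_0$, $24\le\kappa\le n^{1/300}/16$, $r\ge1$ and $c_k=1600r$. Suppose that, for every problem in $\mathcal M_\kappa$ and every $x^k>0$, a method finds $\tilde x^k>0$ satisfying (1.3) with probability at least $1/2$. Then it needs $\Omega(c_k\kappa/(ar))$ rounds. Conversely, $O(c_k\kappa/\eta)$ products suffice.*

*Proof* Put $\Delta=\tilde x^k-x^k$. Equation (1.2) can be written as

$$c_kF(\tilde x^k)=\xi^k-(1+\mu)\Delta+w,\qquad w_i=\mu\Delta_i^2/\tilde x_i^k\ge0.$$

Note that $w^T(\tilde x^k-x^*)\le\mu\|\Delta\|^2$. Strong monotonicity and (1.3) give

$$c_k\|\tilde x^k-x^*\|^2\le4r\|\Delta\|\,\|\tilde x^k-x^*\|+\|\Delta\|^2.$$

Hence $\|\tilde x^k-x^*\|\le\|\Delta\|/30$, and so $\|\tilde x^k-x^*\|\le\|x^k-x^*\|/29$.

If $q\ge0$, then $x^*=0$ is known. Otherwise choose $x^k>0$ with $\|x^k\|\le\|q_-\|/(2\kappa)$. Since $Mx^*\ge-q$, we have $\|x^k\|\le\|x^*\|/2$. Thus $\tilde x^k$ has relative error less than $1/16$, and Theorem 5.1 gives the lower bound.

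For the upper bound, apply (5.2) with $x^0=x^k$, $G=c_kF$ and $A(x)=x-(1-\mu)x^k-\mu X_k^2x^{-1}$ on $x>0$. Since $G+A$ is $1$-strongly monotone, $\|x^k-x^\sharp\|\le\|\Delta\|+\|\xi^k\|$. After $O(c_k\kappa/\eta)$ steps we therefore have $\|\xi^k\|\le\eta\|\Delta\|$, which implies (1.3). □

## 6 Conclusion

For monotone linear complementarity problems in high dimension, linear solves of fixed inverse-polynomial accuracy do not improve the worst-case order of projection methods. This holds with randomization, arbitrary monotone preconditioners and polynomially many solves per round. For fixed tolerances in (1.3), and in the range of Corollary 5.2, the cost of an inexact LQP step is proportional to $c_k\|M\|$.

Two limitations should be noted. The lower bounds decrease like $1/a$, so exact solves are not covered. Some restriction on the dimension is necessary, since $n$ products determine $M$, but the exponent $1/300$ has not been optimized. In particular, the results do not decide whether randomized methods can improve the factor $\sqrt n$ in interior-point bounds.
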